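# Generalisation of RLHF beyond Coverage: Isoperimetry and the Trade-off between Rounds and Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning from human feedback (RLHF) with general reward models pay for reward shift through a coverage coefficient or an eluder dimension. Both can be exponential in the response length. We show that, when the reward model is retrained between clipped policy updates, both can be replaced by an isoperimetric coefficient $\Lambda$ of the optimal policy. For an arbitrary finite class $\mathcal F$ containing the target reward, KL coefficient $\beta$ and $T$ rounds of labelling, error $\varepsilon$ is reached with about

$$\frac{\Lambda\log|\mathcal F|}{\beta\varepsilon}\cdot\exp\Big(O\Big(\frac{\Lambda\log(2/\varepsilon)}{T}\Big)\Big)$$

preference labels. Two lower bounds hold for all algorithms: (1) the first factor is necessary up to $\log^3\Lambda$; and (2) at constant accuracy, the exponent $\Lambda/T$ is necessary up to a constant. Special cases cover token sequences, for which $\Lambda$ can be polynomial while coverage is exponential, multimodal targets, and a variant without a planning oracle. The theory determines (1) the clipping threshold, and (2) the division of a labelling budget into rounds.

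## 1 Introduction

RLHF fits a reward model to human comparisons, then optimises a policy against it under a Kullback–Leibler (KL) penalty (Christiano et al., 2017). The optimised policy leaves the distribution on which the reward model was trained, and can exploit the model's errors (Gao et al., 2023). Tang, Chen and He (2026) call this *reward shift* and bound its effect through a $\chi^2$ coverage coefficient.

Such bounds cannot explain generalisation far from the reference policy. Since $1+\chi^2\ge e^{\mathrm{KL}}$, moving 30 nats multiplies the required number of labels by more than $10^{13}$. For offline data, a linear dependence on coverage is unavoidable (Q. Zhao et al., 2026). Practical pipelines therefore alternate labelling and optimisation (Bai et al., 2022). Two obstacles stand in the way of a theory for this loop.

*Overestimated rewards.* Each newly fitted model can have a new spurious peak. A rich class has room for exponentially many peaks, so they cannot be removed one at a time.

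*Underestimated rewards.* A model can be accurate on everything its own policy generates and still undervalue the best responses. On-policy labels then give almost no sign of the error.

Clipping each update removes the first obstacle. Our main finding is that the second is governed by isoperimetry. If the optimal policy has no bottleneck, every suboptimal iterate exposes part of its error on its own samples. This yields three results.

1. **Upper bounds** (Theorems 1 and 2). Clipped RLHF converges geometrically to the global optimum. The on-policy squared error of the reward model is amplified by $O(\Lambda/\beta)$, whatever the distance travelled. A PAC-Bayes reward learner attains the label complexity in the abstract.
2. **Lower bounds** (Theorem 3). The dependence on $\Lambda$ is nearly optimal in labels and, at constant accuracy, optimal in the exponent $\Lambda/T$. On one family with responses of length $H$, $O(H)$ rounds and $O(H^3)$ labels suffice, whereas any fixed number of rounds requires $2^{\Omega(H)}$ labels.
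3. **A characterisation** (Proposition 1). On-policy accuracy certifies near-optimality, with a constant polynomial in $1/\beta$, exactly when the isoperimetric coefficient is polynomial in $1/\beta$.

The results have two practical consequences. (1) *Clipping threshold:* the threshold times the number of rounds should be of order $\Lambda\log(1/\varepsilon)$. (2) *Budget allocation:* additional rounds save labels exponentially up to that point, and give little further benefit in the worst case.

## 2 Related Work

**Generalisation and coverage.** Tang, Chen and He (2026) split the gap between empirical and population objectives into sampling, reward shift and clipping errors. We use an analogous division for the suboptimality of the trained policy. Li et al. (2026) treat linear rewards. Huang et al. (2025) and Q. Zhao et al. (2026) obtain offline guarantees under single-policy coverage.

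**Online RLHF.** Bounds for general classes depend on coverability or related measures (Xie et al., 2025), or on the eluder dimension (H. Zhao et al., 2025). For greedy sampling, Wu et al. (2025) pay both an eluder dimension and $e^{1/\beta}$. Wang et al. (2026) remove the eluder dimension, using the bound $e^{O(1/\beta)}$ on ratios of Gibbs policies. Kim et al. (2026) prove fast convergence of on-policy learning once the batch size exceeds a coverage threshold. Huang et al. (2026) study when iterated updates preserve coverage. Foster et al. (2025) avoid coverage in the label complexity for linear softmax policies. To our knowledge, no earlier RLHF bound for arbitrary reward classes is governed by isoperimetry.

**Isoperimetry and learning.** Koehler et al. (2023) relate the efficiency of score matching to log-Sobolev constants. Dong et al. (2021) find local optima of nonlinear bandits without an eluder dimension. These are the closest conceptual precedents, and Foster et al. (2021) give the general framework for comparing regret with on-policy estimation error. Our coefficient is a vertex form of the log-Cheeger constant (cf. Lovász and Kannan, 1999). Lemma 4(i) is a gradient dominance inequality for KL in the Fisher–Rao geometry, which fails without further hypotheses (Carrillo et al., 2024).

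**Borrowed tools.** Conservative updates are due to Kakade and Langford (2002), and ratio clipping to Schulman et al. (2017). Lemma 2 combines the tempered posterior of Zhang (2006) with the telescoping argument of Barron (1987). The lower bound on rounds hides information sequentially, as in Nemirovski (1994).

## 3 Preliminaries

**RLHF.** The prompt and response spaces $\mathcal X,\mathcal Y$ are finite; the main bounds do not depend on their sizes. Prompts have law $\rho$, and the reference policy $\pi_{\rm ref}$ is positive. The target reward $r^\star$ and the members of $\mathcal F=\{r_\phi:\phi\in\Phi\}$ take values in $[0,1]$. A label prefers $y$ to $y'$ with probability $\sigma(r^\star(x,y)-r^\star(x,y'))$, where $\sigma$ is the logistic function. For $\beta>0$, define

$$J^r(\pi)=\mathbb E_{x\sim\rho}\big[\mathbb E_{y\sim\pi}\,r(x,y)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})\big].$$

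Conditioning on $x$ is suppressed where it is clear. The maximiser is $\pi^r\propto\pi_{\rm ref}\,e^{r/\beta}$. We write $J^\star$ and $\pi^\star$ when $r=r^\star$.

**Clipped KL-regularised updates.** Fix an integer threshold $\tau\ge1$ and, for each prompt, a Markov kernel $\mathsf E_x$ that edits responses. The identity $\mathsf E=\mathsf I$ gives plain on-policy sampling. Start from $\pi_0=\pi_{\rm ref}$. In round $t=0,\dots,T-1$:

1. Draw $m$ prompts. For each, label two independent responses from $\nu_t=\pi_t\mathsf E^\tau$.
2. Fit a reward model $\hat r_t$, which is a member of $\mathcal F$ or an average of members.
3. Let $\pi_{t+1}$ maximise $J^{\hat r_t}$ over $\Pi_t=\{\pi:\pi\le e^\tau\nu_t\}$.

The total number of labels is $n=mT$. When $\mathsf E=\mathsf I$, Lemma 7 shows that the log ratio $\ell_t=\log(\pi_t/\pi_{\rm ref})$ satisfies

$$\ell_{t+1}=\min\{\ell_t+\tau,\ \hat r_t/\beta-b_t(x)\},$$

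where $b_t(x)$ normalises the policy. Thus we clip the *increment* of the log ratio, whereas Tang, Chen and He clip the penalty itself.

We also allow inexact updates $\pi_{t+1}\in\Pi_t$, with optimisation error $\delta_t=\max_{\Pi_t}J^{\hat r_t}-J^{\hat r_t}(\pi_{t+1})$. Updates are exact unless stated otherwise.

**Generalisation.** We measure the trained policy by its excess population error,

$$\Delta(\pi)=J^\star(\pi^\star)-J^\star(\pi)=\beta\,\mathbb E_x\mathrm{KL}(\pi\|\pi^\star).$$

Note that $\Delta(\pi_{\rm ref})\le1$. The reward model is measured only on the law of the triples $(x,y,y')$ labelled in its own round:

$$V_t(r)=\tfrac12\,\mathbb E\big[\big((r-r^\star)(x,y)-(r-r^\star)(x,y')\big)^2\big],\qquad v_t=V_t(\hat r_t).$$

For the algorithm above, $v_t=\mathbb E_x\mathrm{Var}_{\nu_t}(\hat r_t-r^\star)$.

## 4 Main Results

All proofs are in Appendix C.

### 4.1 Decomposing the Error of a Round

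Let $\pi_t^\circ$ maximise the true objective $J^\star$ over $\Pi_t$.

**Lemma 1 (Error decomposition).** For any $\pi_{t+1}\in\Pi_t$,

$$\Delta(\pi_{t+1})=\underbrace{J^\star(\pi_t^\circ)-J^\star(\pi_{t+1})}_{\text{reward shift error }S_t}+\underbrace{\Delta(\pi_t^\circ)}_{\text{clipping error}},$$

and $S_t\ge\beta\,\mathbb E_x\mathrm{KL}(\pi_{t+1}\|\pi_t^\circ)$.

We bound the sampling error $v_t$ first, and then these two terms.

### 4.2 Sampling Error Bound

Let $P$ be a prior on $\Phi$, and let $L_t(r)$ be the negative log-likelihood of the labels of round $t$. The *PAC-Bayes learner* is

$$Q_0=P,\qquad Q_{t+1}(d\phi)\propto e^{-L_t(r_\phi)/2}\,Q_t(d\phi),\qquad \hat r_t=\mathbb E_{\phi\sim Q_{t+1}}r_\phi.$$

Its complexity is

$$\mathcal R_n=\inf_Q\Big\{\frac{\mathrm{KL}(Q\|P)}{n}+\mathbb E_{\phi\sim Q}\|r_\phi-r^\star\|_\infty^2\Big\}.$$

If $\mathcal F$ is finite and contains $r^\star$, the uniform prior gives $\mathcal R_n\le\log|\mathcal F|/n$.

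**Lemma 2 (Sampling error bound).** Suppose the triples of each round are i.i.d. from any law determined by the earlier rounds. Then the PAC-Bayes learner satisfies

$$\frac1T\sum_{t<T}\mathbb E\,v_t\le26\,\mathcal R_n.$$

**Proof sketch.** Each posterior is the prior of the next round. The resulting bounds telescope, so the complexity of the class is paid only once.

### 4.3 Reward Shift Error Bound

**Lemma 3 (Reward shift error bound).** For exact or inexact updates,

$$S_t\le4e^\tau v_t/\beta+2\delta_t.$$

**Proof sketch.** Both $\pi_{t+1}$ and $\pi_t^\circ$ lie below $e^\tau\nu_t$. Cauchy–Schwarz bounds $S_t$ through their Hellinger distance, and Lemma 1 bounds that distance through $S_t$.

### 4.4 Clipping Error Bound

The constraint set $\Pi_t$ may be very far from $\pi^\star$. We must show that it still contains a policy that removes a fixed fraction of the error.

The reward class induces a pseudometric on responses:

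$$d_x(y,y')=\frac1\beta\sup_{r\in\mathcal F\cup\{0\}}\big|(r-r^\star)(x,y)-(r-r^\star)(x,y')\big|.$$

**Definition 1 (Isoperimetric coefficient).** For a positive distribution $\mu$, a pseudometric $d$ and a nonempty set $A$, let

$$\partial(A)=\sum_{y\notin A}\mu(y)\,e^{-d(y,A)}.$$

Let $\Lambda(\mu,d)$ be the least $\Lambda\ge1$ such that, for every such $A$,

$$\mu(A)\log\frac1{\mu(A)}\le\Lambda\,\partial(A).$$

Set $\Lambda_{\rm iso}=\max_x\Lambda(\pi^\star(\cdot\mid x),d_x)$.

**Remark 1.** A policy confined to $A$ loses at least $\beta\log(1/\pi^\star(A))$. Suppose a reward model is correct on $A$ and undervalues other responses as steeply as $d$ permits. Its policy still leaves $A$ with odds $\partial(A)/\pi^\star(A)$. The coefficient compares the loss with these odds, and involves no density ratio to $\pi_{\rm ref}$.

The next inequality is the core of the paper.

**Lemma 4 (Local-to-global inequality).** Let $\nu$ be a positive distribution such that $f=\log(\nu/\mu)$ is 1-Lipschitz for $d$. Write $\Lambda=\Lambda(\mu,d)$. Then:

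- (i) $\mathrm{KL}(\nu\|\mu)\le50\Lambda\,\mathrm{Var}_\nu(f)$.
- (ii) Some distribution $\nu'\le\frac32\nu$ satisfies $\mathrm{KL}(\nu'\|\mu)\le\big(1-\frac1{200\Lambda}\big)\mathrm{KL}(\nu\|\mu)$.

**Proof sketch.** If $f$ is nearly constant under $\nu$, then $\nu$ resembles $\mu$ conditioned on a superlevel set $A$ of $f$. The Lipschitz property bounds $\partial(A)/\mu(A)$ through $\nu(A^c)$, so isoperimetry forces $\mu(A)$ to be large. Otherwise $f$ fluctuates under $\nu$, and a bounded reweighting makes progress.

The following assumption offers two alternatives. The second places no smoothness requirement on $\mathcal F$.

**Assumption 1 (No bottleneck).** For some $\Lambda\ge1$, one of the following holds.

- (a) *Plain sampling.* $\mathsf E=\mathsf I$ and $\Lambda\ge\Lambda_{\rm iso}$.
- (b) *Edited sampling.* For every $x$, some Markov kernel $\mathsf G_x\le e\,\mathsf E_x$ (entrywise) satisfies $\mathrm{KL}(\nu\mathsf G_x\|\pi^\star)\le(1-1/\Lambda)\,\mathrm{KL}(\nu\|\pi^\star)$ for all $\nu$.

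The algorithm uses neither $d_x$ nor $\mathsf G_x$. Call a policy *regular* if it is positive and $\log(\pi/\pi^\star)$ is 1-Lipschitz for $d_x$ at every prompt. Put $q=(1-\frac1{200\Lambda})^\tau$.

**Lemma 5 (Clipping error bound).** Under Assumption 1(b), $\Delta(\pi_t^\circ)\le q\,\Delta(\pi_t)$. Under Assumption 1(a), the same holds whenever $\pi_t$ is regular, and exact updates keep every iterate regular.

### 4.5 Generalisation Bound for Any Reward Learner

**Theorem 1 (Generalisation beyond coverage).** Suppose Assumption 1 holds. If updates are inexact in case (a), suppose also that the iterates are regular. If $v_t\le v$ and $\delta_t\le\delta$ in every round, then

$$\Delta(\pi_T)\le\underbrace{e^{-\tau T/(200\Lambda)}}_{\text{clipping}}+\underbrace{800\,\Lambda e^\tau v/\beta}_{\text{reward shift}}+\underbrace{400\,\Lambda\delta}_{\text{optimisation}}.$$

**Remark 2.** The statement is deterministic and does not require $r^\star\in\mathcal F$. Each reward model needs to be accurate only on its own round's distribution. The use of finitely many prompts and rollouts in policy optimisation enters through $\delta$.

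### 4.6 Data-Dependent PAC-Bayes Bound

**Theorem 2 (End-to-end bound).** Suppose Assumption 1 holds, and use the PAC-Bayes learner. Let $\bar\pi$ be the average of the iterates $\pi_t$ with $T/2<t\le T$. Then

$$\mathbb E\,\Delta(\bar\pi)\le e^{-\tau T/(400\Lambda)}+41600\,\frac{\Lambda e^\tau\mathcal R_n}{\beta}.$$

The last iterate satisfies $\mathbb E\,\Delta(\pi_T)\le e^{-\tau T/(200\Lambda)}+104\,Te^\tau\mathcal R_n/\beta$.

**Remark 3.** Coverage is the one-round case of this analysis. If $\pi^\star\le e^\tau\pi_{\rm ref}$ and $\mathsf E=\mathsf I$, the first clipping error vanishes. Lemmas 1–3 with $T=1$ then give $\mathbb E\,\Delta(\pi_1)\le104\,e^\tau\mathcal R_n/\beta$.

### 4.7 Lower Bounds

A *$T$-round learner* is any procedure of the following form. In each round it requests some fresh prompts, chooses an arbitrary pair of responses for each, and then sees their labels. It uses at most $n$ labels in total and outputs any policy $\hat\pi$.

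**Theorem 3 (Labels and rounds are necessary).**

**(i)** Let $M\ge12$, $N\ge1$ and $n\ge1$ be integers, and let $\beta\le1/\log M$. There is a problem with $|\mathcal F|=M^N$ and $\Lambda_{\rm iso}\le2M$ for every $r^\star\in\mathcal F$, on which every learner, with any number of rounds, satisfies

$$\max_{r^\star\in\mathcal F}\mathbb E\,\Delta(\hat\pi)\ge\min\Big\{\frac\beta{18},\ \frac{M\log|\mathcal F|}{324\,\beta n\log^3M}\Big\}.$$

**(ii)** Let $H\ge8$ be an integer. There is a problem with binary responses of length at most $H$, $|\mathcal F|=2^H$, $\beta=1/(2H\log4)$ and $\Lambda_{\rm iso}\le48H$ for every $r^\star\in\mathcal F$, with the following property. Every $T$-round learner with

$$1\le n\le2^{\lfloor H/(2T+2)\rfloor-4}$$

satisfies $\max_{r^\star\in\mathcal F}\mathbb E\,\Delta(\hat\pi)\ge1/16$.

**Proof sketch.** Part (i) hides one good response among $M$ at each prompt. In part (ii), reward decreases with distance from a hidden leaf of a binary tree. One round reveals only $O(\log n)$ further bits of that leaf.

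**Remark 4.** In part (ii), the $\chi^2$ coefficient, coverability and eluder dimension are all $2^{\Omega(H)}$ (Appendix C.5). Nevertheless, Theorem 2 reaches any fixed accuracy with $O(H)$ rounds and $O(H^3)$ labels.

Isoperimetry is also necessary instance by instance, in the following sense.

**Proposition 1 (When on-policy accuracy certifies a policy).** Consider one prompt and $\beta\le1$. Let $\Gamma$ be the least constant such that

$$\Delta(\pi^r)\le\Gamma\,\mathrm{Var}_{\pi^r}(r-r^\star)$$

for every real function $r$ for which $(r-r^\star)/\beta$ is 1-Lipschitz. Then

$$(\beta\Lambda_{\rm iso}-3)/4\le\Gamma\le50\Lambda_{\rm iso}/\beta.$$

## 5 Special Cases

### 5.1 Token Sequences

Let $\mathcal Y=\mathcal V^H$. For $g\ge0$, write $\mathrm{Ent}_\mu g=\mathbb E_\mu[g\log g]-\mathbb E_\mu g\log\mathbb E_\mu g$. We say that $\mu$ *factorises entropy* with constant $K\ge1$ if

$$\mathrm{Ent}_\mu g\le K\sum_{i=1}^H\mathbb E_\mu\big[\mathrm{Ent}_{\mu(\cdot\mid y_{-i})}\,g\big]\quad\text{for all }g\ge0.$$

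Product measures have $K=1$. Many weakly dependent models have $K=O(1)$ (Caputo et al., 2015; Chen et al., 2021).

**Corollary 1 (Polynomial dependence on length).** Suppose every $\pi^\star(\cdot\mid x)$ factorises entropy with constant $K$.

- (i) If changing one token changes each $r\in\mathcal F\cup\{r^\star\}$ by at most $L\beta$, then $\Lambda_{\rm iso}\le e^{2L}KH$.
- (ii) Let $\mathsf E$ do nothing with probability $1/2$, and otherwise redraw a uniformly chosen token $i$ from a proposal $p_i(\cdot\mid x,y_{-i})$. If $\pi^\star(\cdot\mid x,y_{-i})\le\kappa\,p_i(\cdot\mid x,y_{-i})$ always, then Assumption 1(b) holds with $\Lambda=\kappa KH$, for any $\mathcal F$. Uniform proposals allow $\kappa=|\mathcal V|$.

The following sufficient condition does not require weak interactions, only bounded ones.

**Lemma 6 (Bounded interaction across cuts).** Suppose $\mu$ is positive and, at every cut position, all prefixes $u,u'$ and suffixes $w,w'$ satisfy

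$$\mu(uw)\,\mu(u'w')\le e^B\mu(uw')\,\mu(u'w).$$

Then $\mu$ factorises entropy with $K=(2H)^{3B}$.

**Remark 5.** For fixed $B$ and $L$, or fixed $B$ and $\kappa$, the label complexity is polynomial in $H$, $1/\beta$ and $\log|\mathcal F|$. Coverage is exponential in $H$ already when $\pi^\star$ and $\pi_{\rm ref}$ are two different fixed i.i.d. token laws.

### 5.2 Multimodal Targets

For each prompt, partition $\mathcal Y$ into cells $U$, which the learner need not know. Define

$$\Delta_{\rm loc}(\pi)=\beta\,\mathbb E_x\sum_U\pi(U)\,\mathrm{KL}\big(\pi(\cdot\mid U)\,\|\,\pi^\star(\cdot\mid U)\big).$$

This is the largest improvement in $J^\star$ that leaves the cell probabilities unchanged.

**Corollary 2 (Optimality within modes).** Suppose $\Lambda(\pi^\star(\cdot\mid x,U),d_x)\le\Lambda$ for every prompt and cell. With $\mathsf E=\mathsf I$ and the PAC-Bayes learner,

$$\frac1T\sum_{t<T}\mathbb E\,\Delta_{\rm loc}(\pi_t)\le200\Lambda\Big(\frac1T+\frac{104\,e^\tau\mathcal R_n}\beta\Big).$$

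Bottlenecks between modes can therefore spoil only the weights of the modes.

### 5.3 Learning without a Planning Oracle

The clipped update assumes that a regularised objective can be maximised. A different algorithm avoids this step and gives a guarantee in total variation.

Let $\mathsf E$ be reversible for $\pi_{\rm ref}$, as when a token is redrawn from its reference conditional. Let $\mathsf B_r$ propose $y'\sim\mathsf E(y,\cdot)$ and accept it with probability $\sigma((r(x,y')-r(x,y))/\beta)$. This is Barker's (1965) chain, and $\pi^r$ is stationary for it.

In round $t$, label pairs $y\sim\pi_t$, $y'\sim\mathsf E(y,\cdot)$. Then set $\pi_{t+1}=\pi_t\mathsf B_{\hat r_t}$.

**Corollary 3 (Mixing time suffices).** With the PAC-Bayes learner, and without Assumption 1,

$$\mathbb E\,\mathbb E_x\mathrm{TV}(\pi_T,\pi^\star)\le\mathbb E_x\mathrm{TV}\big(\pi_{\rm ref}\mathsf B_{r^\star}^T,\pi^\star\big)+\frac{2\sqrt{T\mathcal R_n}}\beta.$$

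A sample from $\pi_T$ costs one reference sample, $T$ edits and $2T$ reward evaluations. The construction combines Markov chains driven by human choices (Sanborn and Griffiths, 2007) with forward training (Ross and Bagnell, 2010).

## 6 Practical Implications

### 6.1 Optimal Clipping Threshold

Raising $\tau$ increases the convergence rate linearly and the reward shift bound exponentially. The bound therefore favours the smallest threshold that converges within the available rounds.

**Corollary 4 (Threshold and label complexity).** Suppose Assumption 1 holds, $\mathcal F$ is finite and contains $r^\star$, and $0<\varepsilon<1$. Use the PAC-Bayes learner with the uniform prior and

$$\tau=\Big\lceil\frac{400\Lambda\log(2/\varepsilon)}T\Big\rceil.$$

Then $\mathbb E\,\Delta(\bar\pi)\le\varepsilon$ whenever $n=mT\ge83200\,e^\tau\Lambda\log|\mathcal F|/(\beta\varepsilon)$.

Theorem 1 has no counterpart without clipping.

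**Proposition 2 (Failure without clipping).** For every integer $H\ge32$, there is a problem with $\beta=1/H$ and $\Lambda_{\rm iso}\le e^4H$, and a sequence $\hat r_t\in\mathcal F$, with the following property. The unclipped on-policy iteration $\pi_{t+1}=\pi^{\hat r_t}$ has $v_t\le e^{-H/8}$ and $\Delta(\pi_{t+1})\ge1/10$ for all $t$.

### 6.2 Budget Allocation across Rounds and Labels

While $T\ll\Lambda\log(2/\varepsilon)$, doubling the number of rounds roughly takes the square root of the overhead $e^\tau$. Theorem 3(ii) shows that this form of trade-off cannot be avoided at constant accuracy. Once $\tau=1$, Theorem 3(i) shows that further rounds save at most a factor $O(\log^3\Lambda)$ in the worst case, for $\varepsilon<\beta/18$.

If $\Lambda$ is unknown, the choice $\tau=1$ and $T=n$ requires no tuning. It gives expected error $e^{-n/(400\Lambda)}+O(\Lambda\mathcal R_n/\beta)$.

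## 7 Conclusions

With relabelling and clipped updates, the cost of reward shift is controlled by the bottlenecks of the optimal policy, however poorly the reference covers it. The guarantee holds for arbitrary reward classes and yields a trade-off between rounds and labels.

Three limitations remain. Theorems 1 and 2 count labels and rounds, not computation. The two factors in the label complexity are proved necessary separately, and the factor $\log(2/\varepsilon)$ in the exponent is not matched. Finally, the size of $\Lambda$ for deployed language models is an empirical question.

## References

- Bai, Y., et al. (2022). Training a helpful and harmless assistant with reinforcement learning from human feedback. arXiv:2204.05862.
- Barker, A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Aust. J. Phys.*
- Barron, A. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*.
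- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Caputo, P., Menz, G., Tetali, P. (2015). Approximate tensorization of entropy at high temperature. *Ann. Fac. Sci. Toulouse*.
- Carrillo, J., Chen, Y., Huang, D., Huang, J., Wei, D. (2024). Fisher-Rao gradient flow: geodesic convexity and functional inequalities. arXiv:2407.15693.
- Chen, Z., Liu, K., Vigoda, E. (2021). Optimal mixing of Glauber dynamics. *STOC*.
- Christiano, P., et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- Dong, K., Yang, J., Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning. *NeurIPS*.
- Foster, D., Kakade, S., Qian, J., Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D., Mhammedi, Z., Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? *COLT*.
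- Gao, L., Schulman, J., Hilton, J. (2023). Scaling laws for reward model overoptimization. *ICML*.
- Holley, R., Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*
- Huang, A., et al. (2025). Correcting the mythos of KL-regularization. arXiv:2407.13399.
- Huang, A., et al. (2026). A theory of policy optimization in post-training: coverage collapse and reference resets. arXiv:2611.14467.
- Kakade, S., Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kim, J., Yun, J., Lee, J., Jun, K.-S. (2026). Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.
- Koehler, F., Heckett, A., Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.
- Li, Z., et al. (2026). Towards a theoretical understanding to the generalization of RLHF. arXiv:2601.16403.
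- Lovász, L., Kannan, R. (1999). Faster mixing via average conductance. *STOC*.
- Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Ross, S., Bagnell, J. (2010). Efficient reductions for imitation learning. *AISTATS*.
- Sanborn, A., Griffiths, T. (2007). Markov chain Monte Carlo with people. *NeurIPS*.
- Schulman, J., et al. (2017). Proximal policy optimization algorithms. arXiv:1707.06347.
- Tang, K., Chen, Y., He, F. (2026). Generalisation of RLHF under reward shift and clipped KL regularisation. arXiv:2602.21765.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wang, Z., Hong, H., Wang, H. (2026). When greedy sampling explores. arXiv:2609.13564.
- Wu, D., Shi, C., Yang, J., Shen, C. (2025). Greedy sampling is provably efficient for RLHF. arXiv:2510.24700.
- Xie, T., et al. (2025). Exploratory preference optimization. *ICLR*.
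- Zhang, T. (2006). From ε-entropy to KL-entropy. *Ann. Statist.*
- Zhao, H., Ye, C., Xiong, W., Gu, Q., Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML*.
- Zhao, Q., Ji, K., Zhao, H., Zhang, T., Gu, Q. (2026). Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $T,\ m,\ n$ | Rounds, labels per round, total labels |
| $\beta,\ \tau$ | KL coefficient, clipping threshold |
| $\pi_t,\ \nu_t$ | Policy and sampling policy in round $t$ |
| $\Pi_t,\ \pi_t^\circ$ | Constraint set and its true optimum |
| $\Delta$ | Excess population error |
| $v_t,\ S_t,\ \delta_t$ | Sampling, reward shift and optimisation errors |
| $d_x,\ \partial(A),\ \Lambda_{\rm iso}$ | Pseudometric, boundary mass, isoperimetric coefficient |
| $q$ | Contraction factor $(1-1/(200\Lambda))^\tau$ |
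| $\mathcal R_n$ | PAC-Bayes complexity |

## Appendix B: Definitions and Lemmas

We use the following standard facts (Tsybakov, 2009; Boucheron et al., 2013).

- **(F1)** $\mathrm{TV}(p,p')^2\le\sum(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$, and $2\,\mathrm{TV}(p,p')^2\le\mathrm{KL}(p\|p')$.
- **(F2)** $\mathrm{KL}(p\|p')\ge p(A)\log(1/p'(A))-\log2$ for every event $A$.
- **(F3)** $\mathrm{KL}(\mathrm{Ber}(\sigma(u))\|\mathrm{Ber}(\sigma(u')))\le(u-u')^2/8$, because $\sigma'\le1/4$.
- **(F4)** For bounded $F$, $\mathbb E_QF-\mathrm{KL}(Q\|P)\le\log\mathbb E_Pe^F$, with equality for $Q\propto e^FP$.
- **(F5)** Product measures factorise entropy with constant 1.
- **(F6)** $u\log(1/u)\le\min\{1-u,\,1/e\}$ for $u\in[0,1]$.

**Lemma 7 (Capped projection).** Let $p$ be a positive distribution, and let $u\ge0$ satisfy $\sum_yu(y)>1$. There is $c>0$ such that $\pi^\circ=\min\{u,cp\}$ is a distribution. Every distribution $\pi\le u$ satisfies

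$$\mathrm{KL}(\pi\|p)\ge\mathrm{KL}(\pi\|\pi^\circ)+\mathrm{KL}(\pi^\circ\|p).$$

*Proof.* The constant $c$ exists by continuity. The left side minus the right side equals

$$\sum_{y:\,u(y)>0}\big(\pi(y)-\pi^\circ(y)\big)\log\frac{\pi^\circ(y)}{c\,p(y)}.$$

Each logarithm is at most zero. Where it is negative, $\pi^\circ=u\ge\pi$. Hence every term is nonnegative. ∎

## Appendix C: Proofs

### C.1 Error decomposition and reward shift

*Proof of Lemma 1.* The identity follows from the definition of $\Delta$. For the inequality, apply Lemma 7 at each prompt with $p=\pi^\star$ and $u=e^\tau\nu_t$. ∎

*Proof of Lemma 3.* Let $w$ be $\hat r_t-r^\star$ minus its $\nu_t$-mean at each prompt. Since $J^{\hat r_t}(\pi_t^\circ)-J^{\hat r_t}(\pi_{t+1})\le\delta_t$,

$$S_t\le\delta_t+\mathbb E_x\sum_y(\pi_{t+1}-\pi_t^\circ)\,w.$$

Both policies lie in $\Pi_t$, so

$$|\pi_{t+1}-\pi_t^\circ|\le2\sqrt{e^\tau\nu_t}\,\big|\sqrt{\pi_{t+1}}-\sqrt{\pi_t^\circ}\big|.$$

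Cauchy–Schwarz, (F1) and Lemma 1 give

$$S_t\le\delta_t+2\sqrt{e^\tau v_tS_t/\beta}\le\delta_t+S_t/2+2e^\tau v_t/\beta.$$

Rearranging proves the claim. ∎

### C.2 Sampling error

*Proof of Lemma 2.* Let $\mathbb E_t$ denote expectation given the rounds before $t$. Put $\xi_t(\phi)=\frac12(L_t(r_\phi)-L_t(r^\star))$. For a triple $(x,y,y')$, let $p_\phi$ and $p^\star$ be the label laws under $r_\phi$ and $r^\star$. Averaging over the triple law of round $t$, define

$$h_t(\phi)=\tfrac12\,\mathbb E\sum\big(\sqrt{p_\phi}-\sqrt{p^\star}\big)^2.$$

All logits lie in $[-1,1]$. By (F1),

$$h_t(\phi)\ge\sigma'(1)^2\,V_t(r_\phi)\ge V_t(r_\phi)/26.\tag{1}$$

Independence within the round gives $\mathbb E_te^{-\xi_t(\phi)}=(1-h_t(\phi))^m\le e^{-mh_t(\phi)}$. By (F4) and Jensen's inequality,

$$\mathbb E_t\big[\mathbb E_{Q_{t+1}}(mh_t-\xi_t)-\mathrm{KL}(Q_{t+1}\|Q_t)\big]\le\log\mathbb E_{Q_t}\mathbb E_t\,e^{mh_t-\xi_t}\le0.$$

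The equality case of (F4) gives

$$\mathbb E_{Q_{t+1}}\xi_t+\mathrm{KL}(Q_{t+1}\|Q_t)=-\log\mathbb E_{Q_t}e^{-\xi_t}.$$

These terms sum over $t$ to $-\log\mathbb E_Pe^{-\sum_t\xi_t}$. Applying (F4) once more, every fixed $Q$ satisfies

$$m\sum_t\mathbb E\,\mathbb E_{Q_{t+1}}h_t\le\mathrm{KL}(Q\|P)+\sum_t\mathbb E\,\mathbb E_Q\,\xi_t.$$

By (F3), $\mathbb E_t\,\xi_t(\phi)\le m\|r_\phi-r^\star\|_\infty^2$. The infimum of the right side over $Q$ is therefore at most $n\mathcal R_n$. Finally, convexity of $V_t$ and (1) give $v_t\le26\,\mathbb E_{Q_{t+1}}h_t$. ∎

### C.3 Clipping error

*Proof of Lemma 4.* Let $\psi(u)=\max\{-1,\min\{u,1\}\}$. By continuity, choose $b$ with $\mathbb E_\nu\psi(f-b)=0$. Put

$$g=f-b,\qquad W=\mathbb E_\nu[g\,\psi(g)]=\mathbb E_\nu\min\{g^2,|g|\}.$$

Then $\mathbb E_\nu\psi(g)^2\le W$, and $\nu(|g|>s)\le W/s$ for $s\ge1$. Also,

$$\mathrm{KL}(\nu\|\mu)=b+\mathbb E_\nu[g-\psi(g)]\le b+W.\tag{2}$$

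We first prove

$$\mathrm{KL}(\nu\|\mu)\le50\Lambda W.\tag{3}$$

*Step 1: isoperimetry of superlevel sets.* Let $a$ be real, with $A=\{g\ge-a\}$ nonempty. Put $Z(a)=\mathbb E_\nu[e^{-g}\mathbf 1_A]$. Since $\mu=e^{-b-g}\nu$, we have $\mu(A)=e^{-b}Z(a)$.

For $y\notin A$, the Lipschitz property gives $g(y)\ge-a-d(y,A)$. Thus $e^{-d(y,A)}\le e^{a+g(y)}$, and

$$\partial(A)\le e^{a-b}\,\nu(g<-a).$$

Definition 1 now yields

$$b\le\log Z(a)+\Lambda\,\frac{e^a\,\nu(g<-a)}{Z(a)}.\tag{4}$$

*Step 2: the case $W\le1/4$.* Take $a=1$. For $u\ge-1$,

$$1-\psi(u)\le e^{-u}\le1-\psi(u)+\psi(u)^2,$$

and the last expression is positive for all $u$. Since $\mathbb E_\nu\psi(g)=0$,

$$\tfrac12\le1-2\nu(g<-1)\le Z(1)\le1+W.$$

By (4), $b\le W+2e\Lambda W$. Together with (2), this proves (3).

*Step 3: the case $W>1/4$.* Let $k=\lceil2W\rceil$. Then $1\le k\le4W$ and $\nu(|g|\le k)\ge1/2$. Among the $2k$ unit intervals covering $[-k,k]$, some interval $[-a,-a+1]$ contains $g$ with $\nu$-probability at least $1/(4k)$. For this $a\le k$,

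$$\frac{e^{a-1}}{4k}\le Z(a)\le e^a.$$

By (4), $b\le k+4ek\Lambda\le48\Lambda W$. Together with (2), this proves (3).

*Step 4: conclusion.* Since $\psi$ is 1-Lipschitz, $W=\mathrm{Cov}_\nu(f,\psi(g))\le\mathrm{Var}_\nu(f)$. This gives (i).

For (ii), let $u=-\psi(g)/2$ and $\nu'=(1+u)\nu$. This is a distribution bounded by $\frac32\nu$. Using $\log(1+u)\le u$ and $\mathbb E_\nu u=0$,

$$\mathrm{KL}(\nu'\|\mu)\le\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu[ug]+\mathbb E_\nu u^2\le\mathrm{KL}(\nu\|\mu)-W/4.$$

Now apply (3). ∎

*Proof of Lemma 5.* In case (b), $\pi_t\mathsf G^\tau\le e^\tau\pi_t\mathsf E^\tau$, so $\pi_t\mathsf G^\tau\in\Pi_t$. Its error is at most $(1-1/\Lambda)^\tau\Delta(\pi_t)\le q\,\Delta(\pi_t)$.

In case (a), fix a prompt and put $\nu^{(0)}=\pi_t$. Let $\nu^{(j+1)}$ minimise $\mathrm{KL}(\cdot\|\pi^\star)$ among distributions below $e\,\nu^{(j)}$. By Lemma 7,

$$\log\frac{\nu^{(j+1)}}{\pi^\star}=\min\Big\{1+\log\frac{\nu^{(j)}}{\pi^\star},\ \text{const}\Big\}.$$

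A minimum of 1-Lipschitz functions is 1-Lipschitz, so Lemma 4(ii) applies at every step. Since $3/2<e$, each step contracts the divergence by $1-1/(200\Lambda)$. Finally, $\nu^{(\tau)}\le e^\tau\pi_t$, which proves the bound.

It remains to check regularity. The function $\log(\pi_0/\pi^\star)=-r^\star/\beta+\text{const}$ is 1-Lipschitz by the definition of $d_x$. For an exact update, Lemma 7 with $p=\pi^{\hat r_t}$ gives

$$\log\frac{\pi_{t+1}}{\pi^\star}=\min\Big\{\tau+\log\frac{\pi_t}{\pi^\star},\ \frac{\hat r_t-r^\star}\beta+\text{const}\Big\}.$$

The second function is 1-Lipschitz because $\hat r_t$ is an average of members of $\mathcal F$. Regularity follows by induction. ∎

### C.4 Generalisation bounds

*Proof of Theorem 1.* Lemmas 1, 3 and 5 give

$$\Delta(\pi_{t+1})\le q\,\Delta(\pi_t)+4e^\tau v_t/\beta+2\delta_t.$$

Since $\Delta(\pi_0)\le1$,

$$\Delta(\pi_t)\le q^t+\sum_{s<t}q^{t-1-s}\big(4e^\tau v_s/\beta+2\delta_s\big).\tag{5}$$

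Use $q\le e^{-\tau/(200\Lambda)}$ and $1/(1-q)\le200\Lambda$. ∎

*Proof of Theorem 2 and Corollary 4.* Average (5), with $\delta_s=0$, over the at least $T/2$ indices $T/2<t\le T$. Convexity of $\Delta$ gives

$$\Delta(\bar\pi)\le q^{T/2}+\frac2T\cdot200\Lambda\cdot\frac{4e^\tau}\beta\sum_{s<T}v_s.$$

Take expectations and apply Lemma 2. For the last iterate, bound the weights in (5) by one and apply Lemma 2. Under the choices of Corollary 4, each of the two terms in the bound for $\bar\pi$ is at most $\varepsilon/2$. ∎

### C.5 Lower bounds

*Proof of Theorem 3(i).* Let $\mathcal X=\{0,\dots,N\}$ and $\mathcal Y=\{0,\dots,M\}$. Set $\pi_{\rm ref}(0)=1/2$ and $\pi_{\rm ref}(j)=1/(2M)$ for $j\ge1$. Each nonzero prompt has probability

$$p=\min\Big\{\frac1N,\ \frac M{18\,n\beta^2\log^2M}\Big\}.$$

For $s\in\{1,\dots,M\}^N$, define $r_s(x,y)=\beta\log M\cdot\mathbf 1\{x\ge1,\ y=s_x\}$.

*Isoperimetry.* At prompt 0, $d_x=0$ and the coefficient is 1. At any other prompt, $d_x(0,y)\le\log M$ for all $y$, and $\pi^\star(0)=\pi^\star(s_x)\ge1/3$. If $0\in A$, then $\partial(A)\ge(1-\pi^\star(A))/M$. Otherwise, $\partial(A)\ge1/(3M)$. By (F6), $\Lambda_{\rm iso}\le2M$.

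*Testing.* Draw $s$ uniformly. Fix $x\ge1$ and the other coordinates of $s$. Let $P_j$ be the law of the transcript when $s_x=j$, and let $P_0$ be its law when the reward at $x$ vanishes. Let $n_j$ count the comparisons at $x$ that involve response $j$. Then $\sum_j\mathbb E_0n_j\le2np$.

The chain rule and (F3) give $\mathrm{KL}(P_0\|P_j)\le\mathbb E_0[n_j]\,\beta^2\log^2M/8$. By (F1) and Jensen's inequality,

$$\frac1M\sum_{j=1}^M\mathbb E_j\,\hat\pi(j\mid x)\le\frac1M+\sqrt{\frac{np\,\beta^2\log^2M}{8M}}\le\frac16.$$

Also, $\mathrm{KL}(\hat\pi\|\pi^\star)\ge2\big(1/3-\hat\pi(s_x\mid x)\big)_+^2$ at prompt $x$. By Jensen's inequality, its expectation is at least $1/18$. Summing over prompts gives $\mathbb E\,\Delta(\hat\pi)\ge\beta Np/18$. This is the stated bound, since $N=\log|\mathcal F|/\log M$. ∎

*Proof of Theorem 3(ii).* Use one prompt. Let $\mathcal Y$ be the tree of binary strings of length at most $H$, with graph distance $D$ and uniform $\pi_{\rm ref}$. For a leaf $s\in\{0,1\}^H$, define

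$$r_s(y)=1-\frac{D(y,s)}{2H},\qquad D(y,s)=|y|+H-2c(y,s),$$

where $c(y,s)$ is the length of the longest common prefix. The optimal policy is $\mu(y)\propto4^{-D(y,s)}$.

*Isoperimetry.* Root the tree at $s$. Every vertex then has at most two children, each with a quarter of its mass. The subtree rooted at $y$ therefore has mass at most $2\mu(y)$. In particular $\mu(s)\ge1/2$, and every nonempty $A$ satisfies

$$\log(1/\mu(A))\le(4H+1)\log2\le3H.$$

Adjacent vertices satisfy $d\le2\log4$, so $e^{-d}\ge1/16$.

Suppose $s\notin A$. Let $U$ consist of the members of $A$ with no proper ancestor in $A$, so that $\mu(A)\le2\mu(U)$. Their parents lie outside $A$ and have total mass at least $2\mu(U)$. Hence $\partial(A)\ge\mu(A)/16$.

Suppose $s\in A$. Let $U$ consist of the members of $A^c$ with no proper ancestor in $A^c$. Each has its parent in $A$, so $\partial(A)\ge\mu(U)/16\ge(1-\mu(A))/32$. With (F6), the two cases give $\Lambda_{\rm iso}\le48H$.

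*Error far from the leaf.* Let $F=\{y:c(y,s)<H/2\}$. On $F$ we have $D(y,s)>H/2$. At most $2^{i-1}$ vertices lie at distance $i\ge1$ from $s$, so $\mu(F)\le2^{-H/2}$. By (F2),

$$\Delta(\hat\pi)\ge\frac{\hat\pi(F)}8-\frac1{4H}.\tag{6}$$

*Limited progress per round.* Draw $s$ uniformly and put $k=\lfloor H/(2T+2)\rfloor$. Number the rounds $t=1,\dots,T$. Consider a modified run whose labels in round $t$ use $\min\{c(y,s),tk\}$ in place of $c(y,s)$. Couple it to the true run by sharing all other randomness.

In the modified run, the queries of round $t$ depend on $s$ only through its first $(t-1)k$ bits. Given these queries, each queried response has $c(y,s)\ge tk$ with probability at most $2^{-k}$. At most $2n$ responses are queried. Hence, except with probability $2n2^{-k}$, this never happens and the two runs coincide.

A sample from the modified run's output depends on $s$ only through its first $Tk$ bits. It has $c(y,s)\ge(T+1)k$ with probability at most $2^{-k}$. Since $(T+1)k\le H/2$, the true run satisfies

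$$\mathbb E\,\hat\pi(F)\ge1-(2n+1)2^{-k}\ge3/4.$$

By (6) and $H\ge8$, $\mathbb E\,\Delta(\hat\pi)\ge1/16$. ∎

*Verification of Remark 4.* Since $\pi^{r_s}(s)\ge1/2$, we have $1+\chi^2(\pi^{r_s}\|\pi_{\rm ref})\ge2^{H-2}$. For the same reason, every distribution $\nu$ has $\max_s\pi^{r_s}(s)/\nu(s)\ge2^{H-1}$, so coverability is exponential.

Each prefix of length $\lfloor H/2\rfloor$ has two leaves below it that differ in the next bit. Their rewards agree outside the subtree of that prefix and differ by at least $1/2$ at those leaves. These subtrees are disjoint, so the eluder dimension at scale $1/4$ is at least $2^{\lfloor H/2\rfloor}$. ∎

*Proof of Proposition 1.* The upper bound is Lemma 4(i) with $\nu=\pi^r$.

For the lower bound, we may assume $\beta\Lambda_{\rm iso}>3$. Choose a proper subset $A$ attaining equality in Definition 1, and put $u=\partial(A)/\pi^\star(A)>0$. Then $\log(1/\pi^\star(A))=\Lambda_{\rm iso}u$. For $r=r^\star-\beta\,d(\cdot,A)$,

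$$\pi^r=\frac{e^{-d(\cdot,A)}\,\pi^\star}{\pi^\star(A)(1+u)},\qquad\pi^r(A^c)\le u.$$

Since $\beta d\le2$, we have $\mathrm{Var}_{\pi^r}(r-r^\star)\le4u$ and

$$\Delta(\pi^r)=\beta\Lambda_{\rm iso}u-\beta\log(1+u)-\beta\,\mathbb E_{\pi^r}d(\cdot,A)\ge(\beta\Lambda_{\rm iso}-3)\,u.$$

Comparing the two bounds proves the claim. ∎

### C.6 Special cases

*Proof of Corollary 1.* Fix a prompt and write $\mu=\pi^\star$.

For (i), apply entropy factorisation to $g=\mathbf 1_A$. The left side is $\mu(A)\log(1/\mu(A))$. With $a=\mu(A\mid y_{-i})$, the $i$th conditional entropy is

$$a\log(1/a)\le(1-a)\mathbf 1\{a>0\}.$$

The expectation of this bound is the mass of those $y\notin A$ that differ from some member of $A$ only at position $i$. Such $y$ have $d(y,A)\le2L$. Each of the $H$ terms is therefore at most $e^{2L}\partial(A)$.

For (ii), let $\mathsf G_i$ redraw token $i$ from $\mu(\cdot\mid y_{-i})$. Define

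$$\mathsf G=\Big(1-\frac1\kappa\Big)\mathsf I+\frac1{\kappa H}\sum_i\mathsf G_i.$$

Then $\mathsf G\le2\mathsf E$. The chain rule gives

$$\mathrm{KL}(\nu\mathsf G_i\|\mu)=\mathrm{KL}(\nu\|\mu)-\mathbb E_\mu\,\mathrm{Ent}_{\mu(\cdot\mid y_{-i})}(\nu/\mu).$$

Convexity and entropy factorisation yield $\mathrm{KL}(\nu\mathsf G\|\mu)\le\big(1-\frac1{\kappa KH}\big)\mathrm{KL}(\nu\|\mu)$. ∎

*Proof of Lemma 6.* We apply the perturbation argument of Holley and Stroock (1987) recursively. Cut the sequence in the middle, fix $u_0,w_0$, and define the product measure $\tilde\mu(uw)\propto\mu(uw_0)\,\mu(u_0w)$. By hypothesis, $a\le\mu/\tilde\mu\le ae^{2B}$ for some $a>0$.

We have

$$\mathrm{Ent}_\mu g=\inf_{c>0}\mathbb E_\mu\big[g\log(g/c)-g+c\big],$$

with a nonnegative integrand. Expected conditional entropies have the same form, with $c$ a function of the conditioning variable. Pass to $\tilde\mu$, apply (F5) to its two blocks, and pass back to $\mu$. This gives

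$$\mathrm{Ent}_\mu g\le e^{2B}\big(\mathbb E_\mu\mathrm{Ent}_{\mu(\cdot\mid u)}\,g+\mathbb E_\mu\mathrm{Ent}_{\mu(\cdot\mid w)}\,g\big).$$

Both conditional laws satisfy the hypothesis on their own blocks. Recursing down to single tokens gives the constant $e^{2B\lceil\log_2H\rceil}\le(2H)^{3B}$. ∎

*Proof of Corollary 2.* The iterates are regular by Lemma 5. Hence Lemma 4(ii) applies to $\pi_t(\cdot\mid U)$ and $\pi^\star(\cdot\mid U)$ in each cell. Apply it in all cells, keeping the weights $\pi_t(U)$. The resulting policy lies in $\Pi_t$, so the chain rule gives

$$\Delta(\pi_t^\circ)\le\Delta(\pi_t)-\frac{\Delta_{\rm loc}(\pi_t)}{200\Lambda}.$$

Combine this with Lemmas 1 and 3, sum over $t$, and apply Lemma 2. ∎

*Proof of Corollary 3.* Condition on the training data. Compare the chain driven by $\hat r_0,\dots,\hat r_{T-1}$ with the chain driven by $r^\star$, recording all proposals and acceptance decisions. Only the acceptance probabilities differ.

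At step $t$, the first chain's state and proposal follow the law of the pairs labelled in round $t$. By the chain rule and (F3), the divergence of the first path law from the second, averaged over prompts, is at most $\sum_tv_t/(4\beta^2)$. By (F1), Jensen's inequality and Lemma 2,

$$\mathbb E\,\mathbb E_x\mathrm{TV}\big(\pi_T,\pi_{\rm ref}\mathsf B_{r^\star}^T\big)\le\sqrt{\frac{26\,T\mathcal R_n}{8\beta^2}}\le\frac{2\sqrt{T\mathcal R_n}}\beta.$$

The triangle inequality completes the proof. ∎

### C.7 Failure without clipping

*Proof of Proposition 2.* Use one prompt, $\mathcal Y=\{0,1\}^H$, uniform $\pi_{\rm ref}$ and $r^\star=0$. Let $\bar y$ be the fraction of ones in $y$. Take $\mathcal F=\{0,r_+,r_-\}$, where

$$r_+(y)=(4\bar y-3)_+,\qquad r_-(y)=(1-4\bar y)_+.$$

Changing one token changes each reward by at most $4\beta$. Since $r^\star=0$, neighbours satisfy $d\le4$. The proof of Corollary 1(i) then gives $\Lambda_{\rm iso}\le e^4H$.

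Let $\hat r_t$ alternate between $r_+$ and $r_-$. Hoeffding's inequality gives $\pi_{\rm ref}(r_\pm>0)\le e^{-H/8}$, which bounds $v_0$. The normalising constant of $\pi^{r_\pm}$ is at least $(e/2)^H$, so

$$\pi^{r_\pm}(r_\pm=0)\le(2/e)^H\le e^{-H/8}.$$

The two rewards have disjoint supports, so every later $v_t$ is at most $e^{-H/8}$. Finally, (F2) gives, for $H\ge32$,

$$\Delta(\pi^{r_\pm})\ge\frac{1-(2/e)^H}8-\frac{\log2}H\ge\frac1{10}.\qquad∎$$
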